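# THE PRICE OF COVARIANCE CORRECTION: MULTICLASS LIMITS OF CROSS-ENTROPY ON GAUSSIAN CENTROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-entropy on class centroids ignores within-class covariance. The QUILT learner restores it through a quadratic correction, which is Bayes-consistent for two balanced Gaussian classes. We determine how far this guarantee extends. We study the converged classifier for $v$ equiprobable Gaussian classes with a common covariance, one population centroid per class, and a free intercept. With three classes, it is Bayes-optimal exactly when the whitened means form an equilateral triangle. As the means move apart, its error exponent is smaller than the Bayes exponent by a worst-case factor $\Theta(v^2\log v)$. The best fixed, convex, label-symmetric covariance correction still loses $\Theta(v^2)$. For large $v$, one planar configuration has Bayes error $e^{-\Omega(v^2)}$, while the quadratic correction has error at least $1/2-\varepsilon$ at every positive strength. Our examples use even $v$. After nuisance coordinates are appended, the lower bounds for the quadratic correction persist at any fixed budget of optimal $k$-means centroids.

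## 1 INTRODUCTION

A continual learner on frozen features can replace its history by exact moments and a few centroids. QUILT (Anonymous, 2027) trains a cross-entropy readout on this summary. Its corrected variant, QUILT-C, adds a quadratic penalty built from the covariance that the centroids discard. For two balanced Gaussian classes, its authors prove that one centroid per class then suffices for classification consistency. Their experiments have between 10 and 102 classes, so it matters how much of this mechanism survives beyond two.

Exact consistency already fails with three classes. Optimizing the intercept makes the matrix of centroid predictions doubly stochastic. A Bayes classifier can meet this condition only when the three whitened means are equidistant. No penalty on the slopes removes the obstruction.

Our main result measures the loss. For any fixed correction strength, the large-separation error exponent is at most $O(v^2\log v)$ times smaller than the Bayes exponent, in every dimension. For even $v$, a configuration in $\mathbb R^3$ attains this order. Both directions follow from a sharp statement about the multiclass support vector machine. On $v$ points with distinct labels and mutual distances at least $\delta$, its worst-case geometric margin has order $\delta/(v\sqrt{\log v})$.

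A different penalty can remove only the logarithm. We consider all convex corrections that see the readout through the discarded covariance, treat labels symmetrically, and do not depend on the means. Every one of them loses $\Omega(v^2)$ on the vertices of an antiprism, and a max-norm correction matches this order.

The loss also appears as a constant error rate. We place the means on two nearly coincident circles, with mutual distances of order $v$ standard deviations. The corrected classifier cannot tell the circles apart, however its strength is tuned. Conversely, separation much larger than $v\log v$ makes the error of QUILT-C vanish. These are limits of the objective, since the same retained summary determines the Bayes rule.

## 2 Problem Setting and Motivation

Let $Y$ be uniform on $v$ labels and $X\mid Y=c\sim\mathcal N(\mu_c,\Sigma)$ in $\mathbb R^d$, with distinct means and $\Sigma\succ0$. A readout has logits $\theta_c(x)=\langle w_c,x\rangle+b_c$ and predicts the label with the largest logit. Write $W=(w_1,\dots,w_v)$ and let $\bar w$ be the mean column.

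With one centroid per class, the discarded covariance per example tends to $\Sigma$, and the bias coordinate has none. Under QUILT's fixed sum-loss ridge penalty, the ridge term per example vanishes. After whitening, which lets us take $\Sigma=I$, the limiting objective is

$$F_\alpha(W,b)=L_{\mathcal Q}(W,b)+\frac{\alpha}{2v}\sum_c\|w_c-\bar w\|^2,\qquad L_{\mathcal Q}=\frac1v\sum_j\Big[\log\sum_c e^{\theta_c(\mu_j)}-\theta_j(\mu_j)\Big].\tag{1}$$

QUILT-C uses $\alpha=1$. We allow any $\alpha>0$.

We center readouts so that $\sum_cw_c=0$ and $\sum_cb_c=0$. Then $F_\alpha$ is coercive and strictly convex. Let $h_\alpha$ be the classifier of its minimizer. The empirical minimizers converge to this one as the sample grows, because the objectives are convex and converge pointwise (Hjort & Pollard, 1993).

Let $\mathcal R$ denote misclassification probability and $\mathcal R^\star$ the Bayes risk. Define the separation, logit margins, and geometric margin by

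$$\delta=\min_{j\ne c}\|\mu_j-\mu_c\|,\qquad m_{jc}=\theta_j(\mu_j)-\theta_c(\mu_j),\qquad \rho=\min_{j\ne c}\frac{m_{jc}}{\|w_j-w_c\|}.$$

With $\Phi$ the standard normal CDF, a single pair and a union bound give

$$v^{-1}\Phi(-\rho)\le\mathcal R\le v\,\Phi(-\rho).\tag{2}$$

The Bayes rule picks the nearest mean and has $\rho=\delta/2$.

To compare error exponents, we train and test on the means $t\mu_c$ and set

$$\mathcal E(t)=\frac{\log\mathcal R^\star}{\log\mathcal R}\ \ge1 .$$

Thus $\mathcal R=(\mathcal R^\star)^{1/\mathcal E(t)}$. For $v=2$, Theorem 2 of Anonymous (2027) gives $\mathcal E(t)=1$.

## 3 Where Consistency Ends

Let $P_{jc}$ be the softmax probability of label $c$ at the centroid $\mu_j$.

**Lemma 1 (Balance).** *At the minimizer of $F_\alpha$, the matrix $P$ is doubly stochastic and*

$$\alpha w_c=\sum_jP_{jc}(\mu_c-\mu_j).\tag{3}$$

*Label $c$ has the largest logit at the point $\mu_c-\alpha w_c$.*

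Every label therefore wins somewhere, but at a displaced copy of its mean. Double stochasticity comes from the intercept alone, so it also constrains other corrections.

**Proposition 2 (Exact consistency).**

*(a) For affinely independent means and any $\alpha>0$, the classifier $h_\alpha$ is Bayes-optimal if and only if all pairwise distances between the whitened means are equal.*

*(b) Let $v=3$ and let $\Psi$ be any function of $W$. If a minimizer of $L_{\mathcal Q}(W,b)+\Psi(W)$ is Bayes-optimal, then the whitened means form an equilateral triangle.*

The condition in (a) is vacuous for two classes, which explains the binary theorem. Appendix A.1 proves both statements and Lemma 1.

## 4 The Cost in the Error Exponent

### 4.1 The Quadratic Correction

**Theorem 3 (Sharp order of the loss).**

*(a) For every dimension, every configuration of means, and every fixed $\alpha>0$,*

$$\limsup_{t\to\infty}\mathcal E(t)\le v^2\big(1+2\sqrt{\log v}\big)^2 .$$

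*(b) There is a universal $c_0>0$ such that, for every even $v\ge4$, one configuration in $\mathbb R^3$ satisfies*

$$\liminf_{t\to\infty}\mathcal E(t)\ge c_0\,v^2\log v\qquad\text{for every fixed }\alpha>0 .$$

As $t$ grows, the rescaled readout approaches the solution set of the hard-margin problem

$$\min_{W,b}\ \tfrac12\sum_c\|w_c\|^2\quad\text{subject to}\quad m_{jc}\ge1\ \ (j\ne c).\tag{4}$$

By Equation (2), the exponent is then governed by $(\delta/2\rho)^2$. Appendix A.4 makes this precise and reduces Theorem 3 to the following geometric statement.

**Proposition 4 (Geometric margin with one point per class).** *Every solution of (4) satisfies*

$$\rho\ge\frac{\delta}{2v(1+2\sqrt{\log v})}.$$

*For every even $v\ge4$, there are $v$ points in $\mathbb R^3$ on which every solution satisfies*

$$\rho\le\frac{12\,\delta}{(v-1)\big(\sqrt{1+\log(v-1)}-1\big)} .$$

The dual variables of (4) form a balanced flow between classes. Testing this flow against distance functions bounds the flow through each class by $v^2/\delta^2$. Testing it against a truncation of the readout then shows that the slope norms have Gaussian tails at scale $v/\delta$. Their maximum contributes the factor $\sqrt{\log v}$.

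The example is a slightly bent chain of means, whose middle class has a slope of order $v\sqrt{\log v}$. One further class, placed far above the middle, turns this slope into a thin margin. Appendices A.2 and A.3 give the proofs.

### 4.2 Other Convex Corrections

One might hope to avoid the loss by changing the shape of the penalty. Call a correction $\Psi(W)$ *admissible* if it is finite and convex, depends on $W$ only through $W^\top\Sigma W$, and is invariant under permutations of the labels. It may depend on $v$, but not on the means or on $t$. In whitened coordinates, the second condition says that $\Psi(UW)=\Psi(W)$ for orthogonal $U$.

This class contains the quadratic correction, the Schatten norms, and the pairwise penalties $\sum_{j<c}\|w_j-w_c\|^p$ with $p\ge1$.

**Theorem 5 (The best convex correction).**

*(a) For every even $v\ge6$, there is one configuration in $\mathbb R^3$ such that, for every admissible $\Psi$, any minimizers of $L_{\mathcal Q}+\Psi$ satisfy*

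$$\liminf_{t\to\infty}\mathcal E(t)\ge \frac{v^2}{144\pi^2}.$$

*(b) The admissible correction $\Psi(W)=\max_c\|w_c-\bar w\|$ satisfies $\limsup_{t\to\infty}\mathcal E(t)\le(v-1)^2$ on every configuration.*

In the example, the means follow a large circle and alternate between two nearby heights. Position on the circle separates neighbors reliably, but it requires slopes that accumulate around the whole circle. Height separates neighbors with small slopes and much more noise. Convexity and label symmetry force every admissible correction to rely on height (Appendix A.5). The means have equal norms and the fitted intercepts vanish, so this failure is separate from the intercept obstruction of Section 3.

Table 1: Worst-case factor lost in the large-separation error exponent, with one population centroid per class. Orders in $v$ refer to even $v$.

| Readout | Classes | Factor |
|---|---|---|
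| QUILT-C (Anonymous, 2027) | $2$ | $1$ |
| Quadratic correction, any fixed $\alpha>0$ | $v$ | $\Theta(v^2\log v)$ |
| Best admissible correction | $v$ | $\Theta(v^2)$ |
| Linear discriminant analysis from the same summary | $v$ | $1$ |

## 5 Finite Separation and Larger Memories

### 5.1 Failure at Every Correction Strength

A smaller exponent is compatible with small error, and Section 4 fixes the correction before the means move apart. The next result gives a constant error rate and lets $\alpha$ be chosen with knowledge of the distribution.

**Theorem 6 (Separation must grow with the number of classes).**

*(a) For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $v_\varepsilon$ with the following property. For every even $v\ge v_\varepsilon$, one configuration in $\mathbb R^2$ has $\delta\ge c_\varepsilon v$ and*

$$\mathcal R^\star\le v\,e^{-c_\varepsilon^2v^2/8},\qquad \inf_{\alpha>0}\mathcal R(h_\alpha)\ge\tfrac12-\varepsilon .$$

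*(b) Let $v\ge3$, $K=\delta/v\ge1$, and $\Lambda=\log(vK^2)$. In every dimension, if $K\ge6\Lambda$, then $\mathcal R(h_1)\le5\Lambda/K^2$.*

The separation that guarantees QUILT-C a small constant error thus lies between orders $v$ and $v\log v$. For the Bayes rule, order $\sqrt{\log v}$ suffices.

In (a), consecutive means alternate between two circles whose radii differ by much less than the noise. There are two possibilities. Either the fitted boundary between the circles is so steep that radial noise decides the prediction, or the displacement in Lemma 1 moves the inner classes' regions away from their data. In both cases the predicted circle is almost independent of the true one. Temperature scaling cannot help, since it preserves predicted labels. Appendices A.6 and A.7 give the proofs.

### 5.2 More Centroids

**Proposition 7 (Any fixed centroid budget).** *Take any configuration with $\Sigma=I$, fix $M\ge1$, and append $M$ independent $\mathcal N(0,2)$ coordinates that do not depend on the label. Summarize each class by optimal population $k$-means with at most $M$ cells, followed by arbitrary same-class merges. For every $\alpha>0$, the population QUILT objective on this summary, with vanishing ridge penalty, yields the original one-centroid classifier $h_\alpha$.*

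Clustering spends its whole budget on the appended coordinates (Appendix A.8). Theorems 3(b) and 6(a) therefore hold at every fixed budget, in dimension at most $M+3$ and with a covariance of condition number two.

## 6 Related work

**Centroid memories.** The objective (1) and its binary consistency theorem are due to Anonymous (2027). That paper makes no multiclass consistency claim, and our results do not contradict it. Boedihardjo et al. (2021) and Jain et al. (2022) quantify the covariance lost by averaging over a partition. In our setting the lost covariance is known exactly, and the error comes from how the objective uses it.

**Covariance penalties and discriminant analysis.** Quadratic approximations to training with noise go back to Bishop (1995) and Wager et al. (2013). Linear discriminant analysis (Fisher, 1936) is Bayes-optimal in our model, and Hayes & Kanan (2020) use a streaming version on frozen features. Least-squares classifiers are known to mask classes when $v\ge3$ (Hastie et al., 2009, Section 4.2). The large-$\alpha$ regime of Theorem 6(a) is a relative of that effect. Thrampoulidis et al. (2020) compare multiclass linear rules on Gaussian data in proportional asymptotics. We instead study population error and its worst-case dependence on $v$.

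**Multiclass margins.** Problem (4) is the separable multiclass support vector machine with intercepts (Weston & Watkins, 1999; see also Crammer & Singer, 2001). Its appearance as a limit of regularized cross-entropy follows Rosset et al. (2003). It is known that this machine need not maximize geometric margins (Tatsumi & Tanino, 2014). Hao et al. (2024) propose pairwise $p$-th power penalties to enlarge the smallest margin, and Theorem 5(a) covers their use in the centroid objective for $p\ge1$. We know of no earlier determination of the worst-case loss with one point per class.

**Techniques.** The level-set argument in Appendix A.2 adapts the truncation method of Stampacchia (1965). Proposition 7 uses the fact that optimal Gaussian quantizers lie in leading eigenspaces (Tarpey et al., 1995). We include a short proof of the case we need.

## 7 Discussion and limitations

In the Gaussian model, adding a covariance penalty to the centroid loss is exact for two balanced classes and polynomially lossy for many. Within the admissible class, QUILT's penalty is optimal up to a factor of order $\log v$. A larger worst-case improvement must leave this class, for example by making the correction depend on the centroids.

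Our results concern equal priors, population summaries, a vanishing ridge penalty, and converged readouts. They do not cover early stopping or approximate $k$-means. The examples are worst cases and do not predict accuracy on encoder features. Of the lower bounds in Sections 4 and 5, only Theorem 6(a) and its extension by Proposition 7 allow $\alpha$ to be tuned to the distribution. The orders in Theorems 3 and 5 are sharp, but a factor $\log v$ remains open between the two parts of Theorem 6.

## A PROOFS

### A.1 Balance and exact consistency

*Proof of Lemma 1.* Differentiating (1) in $b_c$ gives $\sum_jP_{jc}=1$. Differentiating in $w_c$ then gives (3). Hence $x=\mu_c-\alpha w_c$ equals the average $\sum_jP_{jc}\mu_j$. Logits are affine, so for every $k$,

$$\theta_c(x)-\theta_k(x)=\sum_jP_{jc}\log\frac{P_{jc}}{P_{jk}}.$$

This is the KL divergence between two columns of $P$, and it is nonnegative. □

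*Proof of Proposition 2.* Let $\theta^\star_c(x)=\langle\mu_c,x\rangle-\|\mu_c\|^2/2$ be the Bayes logits. Suppose first that the means are affinely independent and that the readout is Bayes-optimal. Every two Voronoi cells share a facet, so $\theta_c-\theta_k=s_{ck}(\theta_c^\star-\theta_k^\star)$ with $s_{ck}>0$. Summing around any triple of labels and using affine independence shows that all $s_{ck}$ equal one number $s$. Thus

$$P_{jc}=e^{-s\|\mu_j-\mu_c\|^2/2}/Z_j,\tag{5}$$

where $Z_j$ normalizes row $j$.

For (a), translate so that $\sum_c\mu_c=0$. Then $w_c=s\mu_c$, and (3) reads $\sum_jP_{jc}\mu_j=(1-\alpha s)\mu_c$. Affine coordinates are unique, so $P_{jc}=\alpha s/v$ for all $j\ne c$. By (5), all distances are equal.

Conversely, suppose all distances are equal. The slopes lie in the span of the means by (3), and the unique minimizer inherits every symmetry of the simplex. Hence $b=0$ and $w_c=s\mu_c$. The objective is convex in $s$ with negative derivative at zero, so $s>0$. This is the Bayes rule.

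For (b), optimality in $b$ makes $P$ doubly stochastic. If the means are not collinear, (5) holds. The positive matrix $P$ is then reversible with respect to $(Z_j)$, and uniqueness of its stationary distribution forces $Z_1=Z_2=Z_3$. These equalities say that the three side lengths agree.

If the means are collinear with $\mu_2$ in the middle, then $\theta_1-\theta_2$ and $\theta_3-\theta_2$ vanish on the respective bisectors. Put $A=e^{-m_{12}}=e^{-m_{21}}<1$ and $B=e^{-m_{32}}=e^{-m_{23}}<1$. The function $\theta_3-\theta_2$ is smaller at $\mu_1$ than at $\mu_2$, so $e^{-m_{13}}<AB<B$. Likewise $e^{-m_{31}}<A$. Therefore

$$P_{12}+P_{32}>\frac{A+B}{1+A+B}=1-P_{22},$$

which contradicts double stochasticity. □

### A.2 Balanced flows and slope tails

Say that a readout is *generated by a flow* $(\lambda_{jc})_{j\ne c}$ if $\lambda_{jc}\ge0$ and, for all $c$,

$$\sum_{j\ne c}\lambda_{jc}=\sum_{j\ne c}\lambda_{cj}=:q_c,\qquad w_c=\sum_{j\ne c}\lambda_{jc}(\mu_c-\mu_j).\tag{6}$$

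Write $\omega^2=v^{-1}\sum_c\|w_c\|^2$.

**Lemma 8.** *Suppose (6) holds.*

*(i) Every class has $q_c\le v\omega/\delta$.*

*(ii) If $\zeta>0$ bounds both $\sum_j\lambda_{jc}m_{jc}$ and $\sum_j\lambda_{cj}m_{cj}$ from above for all $c$, then $\omega^2\le\zeta$.*

*(iii) If, in addition, all $m_{jc}\ge0$, then for every $s\ge0$ the fraction of classes with $\|w_c\|>\sqrt\zeta+s$ is at most $e^{-s^2/(4\zeta)}$.*

*Proof.* Let $\vartheta_c$ be arbitrary affine functions. Balance gives $\sum_{j\ne c}\lambda_{jc}\vartheta_j(\mu_j)=\sum_{j\ne c}\lambda_{jc}\vartheta_c(\mu_c)$, where both sums run over ordered pairs. Hence

$$\sum_{j\ne c}\lambda_{jc}\big[\vartheta_j(\mu_j)-\vartheta_c(\mu_j)\big]=\sum_c\langle w_c,\nabla\vartheta_c\rangle.\tag{7}$$

(i) Fix $k$ and take the supporting planes of $\|x-\mu_k\|$:

$$\vartheta^k_k=0,\qquad \vartheta^k_c(x)=\Big\langle\frac{\mu_c-\mu_k}{\|\mu_c-\mu_k\|},\,x-\mu_k\Big\rangle\quad(c\ne k).\tag{8}$$

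Every bracket in (7) is nonnegative by Cauchy–Schwarz, and those with $c=k$ are at least $\delta$. Thus $\delta q_k\le\sum_c\|w_c\|\le v\omega$.

(ii) Taking $\vartheta=\theta$ gives $v\omega^2=\sum_{j\ne c}\lambda_{jc}m_{jc}\le v\zeta$.

(iii) Let $S=\{c:\|w_c\|>s\}$. We claim that

$$\sum_{c\in S}\|w_c\|\,(\|w_c\|-s)\le2\zeta|S|.\tag{9}$$

If $S$ contains every class, this follows from (ii). Otherwise, let $k(c)$ maximize $\theta_k(\mu_c)$ over $k\notin S$. Margins are nonnegative, so we may take $k(c)=c$ for $c\notin S$. Apply (7) to $\vartheta_c=\theta_c-\theta_{k(c)}$. The bracket equals

$$m_{jc}-\big[\theta_{k(j)}(\mu_j)-\theta_{k(c)}(\mu_j)\big]\le m_{jc},$$

and it vanishes when $j,c\notin S$. The left side of (7) is therefore at most $2\zeta|S|$. The right side is $\sum_{c\in S}\langle w_c,w_c-w_{k(c)}\rangle$, and $\|w_{k(c)}\|\le s$. This proves (9).

Put $E(s)=v^{-1}\sum_c(\|w_c\|-s)_+$. Then $E'(s)=-|S|/v$ almost everywhere, so (9) gives $sE\le-2\zeta E'$. Since $E(0)\le\omega\le\sqrt\zeta$, we obtain $E(s)\le\sqrt\zeta\,e^{-s^2/(4\zeta)}$. Markov's inequality completes the proof. □

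### A.3 Proof of Proposition 4

Problem (4) is feasible by scaling the Bayes logits. By the KKT conditions, a feasible readout is optimal exactly when it is generated by a flow supported on pairs with $m_{jc}=1$.

**The general bound.** Lemma 8 applies with $\zeta=\max_cq_c$. Parts (i) and (ii) give $\zeta\le v\sqrt\zeta/\delta$, so $\sqrt\zeta\le v/\delta$. For $s>2\sqrt{\zeta\log v}$, the fraction in (iii) is below $1/v$ and hence zero. Therefore

$$\max_c\|w_c\|\le\frac v\delta\big(1+2\sqrt{\log v}\big).$$

The claim follows from $\rho\ge1/(2\max_c\|w_c\|)$.

**The slopes of the example.** We first choose slopes, and then construct means for which they are optimal. Write $v=2N+2$ and $\nu=N+\frac12$. For $0<x\le\nu$, let

$$\chi(x)=\sqrt{1+\log(\nu/x)},\qquad f(x)=x\,(\chi(x)-1),$$

and extend $f$ as an odd function. For $c=-N,\dots,N$, set

$$w_c=(c,y_c),\qquad y_c=\tfrac\nu3\big[f(c+\tfrac12)-f(c-\tfrac12)\big].$$

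Then $y_{-c}=y_c$. Since $f(\pm\nu)=0$, the partial sums are, with $x=c+\frac12$,

$$T_c=(T_c^1,T_c^2):=-\sum_{k\le c}w_k=\Big(\frac{\nu^2-x^2}{2},\,-\frac\nu3f(x)\Big),\qquad T_{-N-1}=T_N=0 .$$

We claim that, for $0\le c\le k<N$,

$$0\le y_k-y_{k+1}\le\frac{3\nu}{4x\chi(x)},\qquad |T_c^2|\,(y_k-y_{k+1})\le \tfrac12T_c^1.\tag{10}$$

Direct differentiation gives $-f''(u)=\frac1{2u\chi(u)}+\frac1{4u\chi(u)^3}$, which lies in $\big(0,\frac{3}{4u\chi(u)}\big]$. It also shows that $u\chi(u)$ is increasing.

For $k\ge1$, we have $y_k-y_{k+1}=-\frac\nu3f''(u)$ for some $u\ge k-\frac12\ge x/3$. Then $u\chi(u)\ge x\chi(x)/3$, which gives the first claim. For $k=0$ we have $x=\frac12$, and the first claim follows from

$$y_0-y_1=\tfrac\nu2\big[\chi(\tfrac12)-\chi(\tfrac32)\big]\le\frac{\nu\log3}{2\chi(1/2)}.$$

For the second claim, $\chi(x)^2\le\nu/x$ gives $1/\chi(x)\ge x^2/\nu^2$. Hence

$$|T_c^2|(y_k-y_{k+1})\le\frac{\nu^2}4\Big(1-\frac1{\chi(x)}\Big)\le\frac{\nu^2-x^2}{4}.$$

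Next, for $-N\le c<N$,

$$\langle w_c-w_k,T_c\rangle\ge0\ \ (k\le c),\qquad \langle w_k-w_{c+1},T_c\rangle\ge0\ \ (k>c).\tag{11}$$

By reflection it suffices to take $c\ge0$, where $T_c^2\le0$. If $k\ge-c$, both coordinates contribute nonnegatively, because $y_k$ decreases with $|k|$. If $k<-c$, summing (10) gives $|T_c^2|(y_c-y_k)\le(|k|-c)T_c^1\le(c-k)T^1_c$. This proves (11).

**The means.** Let $\lambda_c=\frac12\langle w_{c+1}-w_c,T_c\rangle$ for $-N\le c<N$. By (10) and reflection, $0<\lambda_c\le T_c^1$. Define planar means by

$$\mu_0=0,\qquad \mu_{c+1}-\mu_c=T_c/\lambda_c .$$

Their first coordinates increase by at least one at each step.

Choose intercepts so that $m_{c+1,c}=1$. Since $m_{c+1,c}+m_{c,c+1}=\langle w_{c+1}-w_c,\mu_{c+1}-\mu_c\rangle=2$, also $m_{c,c+1}=1$. For $k<j$, telescoping gives

$$m_{jk}=\sum_{c=k}^{j-1}\Big[1+\frac{\langle w_c-w_k,T_c\rangle}{\lambda_c}\Big],\qquad m_{kj}=\sum_{c=k}^{j-1}\Big[1+\frac{\langle w_j-w_{c+1},T_c\rangle}{\lambda_c}\Big].$$

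Both are at least one by (11). The flow $\lambda_{c,c+1}=\lambda_{c+1,c}=\lambda_c$ satisfies (6), because $w_c=T_{c-1}-T_c$. The readout therefore solves (4) for these $v-1$ means. Call its slope matrix $W^\circ$. Its middle slope has norm

$$y_0=\frac{v-1}{6}\Big(\sqrt{1+\log(v-1)}-1\Big).$$

**The last class.** Let $e$ be the third coordinate vector. Add a class $*$ with mean $\mu_*=\xi e$, where $\xi\ge1$. The $v$ means have $\delta\ge1$.

Keep the old logits and set

$$\theta_*(x)=b_*+\gamma\langle e,x\rangle/\xi,\qquad b_*=\min_c\theta_c(\mu_c)-1,\qquad \gamma=\theta_0(0)+1-b_* .$$

This readout is feasible, with squared slope norm $\|W^\circ\|_F^2+\gamma^2/\xi^2$. Conversely, restricting any feasible readout to the old classes and the plane gives slopes $W'$ that are feasible for the old problem. Since $W^\circ$ is the minimum-norm point of that convex set, $\|W'\|_F^2\ge\|W^\circ\|_F^2+\|W'-W^\circ\|_F^2$. Thus, as $\xi\to\infty$, the new optimal slopes satisfy $w_0\to(0,y_0,0)$ and $w_*\to0$. Fix $\xi$ so that $\|w_*-w_0\|\ge y_0/2$.

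It remains to show that every solution has $m_{*0}=1$. By (6), $\langle w_c,e\rangle=-\xi\lambda_{*c}\le0$ for each old class $c$. Suppose $m_{*0}>1$. Then $\lambda_{*0}=0$, and for every old class $c$,

$$\theta_0(\mu_*)=\theta_0(\mu_0)\ge\theta_c(\mu_0)\ge\theta_c(\mu_*).$$

Hence all $m_{*c}>1$ and all $\lambda_{*c}=0$. Balance then gives $w_*=0$. But now $\theta_*(\mu_*)=\theta_*(\mu_0)<\theta_0(\mu_0)=\theta_0(\mu_*)$, which contradicts feasibility. Therefore $m_{*0}=1$ and $\rho\le2/y_0\le2\delta/y_0$. □

### A.4 The large-separation limit and Theorem 3

For any admissible $\Psi$, the centroid loss of a minimizer tends to zero as $t\to\infty$. Indeed, $\Psi$ is continuous, convex and even, so it is smallest at zero. The logits $t^{-1/2}(\langle\mu_c,x\rangle-t\|\mu_c\|^2/2)$ have slopes tending to zero and margins tending to infinity. Comparison with them proves the claim. In particular, the minimizer's smallest logit margin $m_t$ tends to infinity.

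**Lemma 9.** *Let the admissible correction be a positive multiple of $\|W\|_\diamond$ or $\|W\|_\diamond^2$, for a norm $\|\cdot\|_\diamond$ on centered slopes. Let $(W_t,b_t)$ be centered minimizers for the means $t\mu_c$. Then $(tW_t,b_t)/m_t$ stays bounded as $t\to\infty$. Each of its limit points minimizes $\|W\|_\diamond$ subject to $m_{jc}\ge1$ on the means $\mu_c$.*

*Proof.* Let $(W^\star,b^\star)$ solve the constrained problem, and put $\sigma=\|tW_t\|_\diamond/\|W^\star\|_\diamond$. The readout $(\sigma W^\star/t,\sigma b^\star)$ has the same penalty as $(W_t,b_t)$ and loss at most $ve^{-\sigma}$. For large $t$, the loss of $(W_t,b_t)$ is at least $e^{-m_t}/(2v)$. Hence $\sigma\le m_t+\log(2v^2)$. The normalized readout is therefore feasible and has norm at most $(1+o(1))\|W^\star\|_\diamond$. Feasibility and bounded slopes bound all intercept differences. □

The geometric margin of $(W_t,b_t)$ on $t\mu$ is $t$ times that of the normalized readout on $\mu$. The latter is continuous at feasible readouts, whose slopes are distinct. Along any convergent subsequence, (2) thus gives $\mathcal E(t)\to(\delta/2\rho)^2$, where $\rho$ is the geometric margin of the limit. Proposition 4 now proves both parts of Theorem 3. □

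### A.5 Proof of Theorem 5

Here and in Appendix A.7, labels lie in $\mathbb Z_v$ with $v\ge6$ even. Write

$$u_j=\big(\cos\tfrac{2\pi j}{v},\sin\tfrac{2\pi j}v\big),\qquad s_j=1-\cos\tfrac{2\pi j}v .$$

For $|j|\le v/2$, we have $8j^2/v^2\le s_j\le2\pi^2j^2/v^2$. We also have $s_j\ge3s_1$ when $2\le|j|\le v/2$.

**Part (a).** Let $\mu_j=(u_j/s_1,\,3(-1)^j)$. Then $\delta\ge\sqrt{2/s_1}\ge v/\pi$.

The means affinely span $\mathbb R^3$, and $L_{\mathcal Q}$ is strictly convex in their centered logits. All minimizers therefore define the same classifier. Average a minimizer over the symmetries generated by $j\mapsto j+1$ and $j\mapsto-j$, which act by orthogonal maps. The result is a minimizer with equal intercepts and slopes $w_j=(au_j,(-1)^j\beta)$. Its margin at label offset $j$ is

$$m_j=A\,s_j/s_1+B\,\mathbf 1\{j\text{ odd}\},\qquad A=ta,\quad B=6t\beta,$$

and its loss is $\log\sum_je^{-m_j}$. Since $m_2\to\infty$, we have $A\to\infty$.

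Consider the slopes $w'_j=(0,0,(-1)^ja/2)$. We claim that $\Psi(W')\le\Psi(W)$. Each of the following steps is a symmetry of $\Psi$ or an average of symmetries, so none increases it.

1. Project every slope onto the first axis, and rotate that axis onto the third. The third coordinates are now $a\cos(2\pi j/v)$.
2. Permute the labels so that the larger half of these values sits at even labels.
3. Average within each parity. This gives $(-1)^j\bar a$, where $\bar a=\frac av\sum_j|\cos(2\pi j/v)|\ge\frac av\sum_j\cos^2(2\pi j/v)=a/2$.
4. Shrink toward zero to obtain $W'$.

By convexity, $\Psi\le\Psi(W)$ on the segment from $W$ to $W'$. The loss must therefore have a nonnegative derivative along this segment at $W$. The margins of $W'$ are $3A\,\mathbf 1\{j\text{ odd}\}$, so

$$3A\sum_{j\text{ odd}}e^{-m_j}\le\sum_jm_je^{-m_j}.\tag{12}$$

Suppose $B\le A$ for arbitrarily large $t$. For $2\le|j|\le v/2$ we then have $m_1+A\le m_j\le(1+2/s_1)A$. Dividing (12) by $2e^{-m_1}$ gives $3A\le m_1+o(1)\le2A+o(1)$, a contradiction. Hence $B>A$ for large $t$, and

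$$\rho\le\frac{m_1}{\|w_0-w_1\|}\le\frac{2B}{2\beta}=6t .$$

By (2), $\liminf\mathcal E(t)\ge(\delta/12)^2\ge v^2/(144\pi^2)$.

**Part (b).** With the functions in (8), set $\theta_c=\delta^{-1}\sum_k\vartheta_c^k$. Every $k$ contributes nonnegatively to $m_{jc}$, and $k=c$ contributes at least one. The slopes sum to zero and have norms at most $(v-1)/\delta$. Every limit point in Lemma 9 therefore has $\max_c\|w_c\|\le(v-1)/\delta$. It follows that $\rho\ge\delta/(2(v-1))$ at every limit point. □

### A.6 Proof of Theorem 6(b)

By Lemma 1, the minimizer of $F_1$ is generated by the flow $\lambda_{jc}=P_{jc}$, with $q_c=1-P_{cc}$. Let $\bar q=\max_cq_c$. We have $m_{jc}\le\log(1/P_{jc})$, and $q\log(v/q)$ is increasing on $(0,1]$. By concavity of the logarithm, Lemma 8(ii) thus applies with $\zeta=\bar q\log(v/\bar q)$.

Parts (i) and (ii) give $\bar q\le\sqrt\zeta/K$, that is, $\bar qK^2\le\log(v/\bar q)$. Either $\bar q\le K^{-2}$ or the right side is at most $\Lambda$. Since $\Lambda\ge1$, both cases give

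$$\bar q\le\Lambda/K^2\le\tfrac12,\qquad \zeta\le\Lambda^2/K^2\le\tfrac1{36}.$$

In particular $m_{jc}\ge0$ and $e^{-m_{jc}}\le2P_{jc}$.

For a uniformly random class $c$, Lemma 8(iii) says that $(\|w_c\|-\sqrt\zeta)_+^2$ is stochastically dominated by an exponential variable of mean $4\zeta$. Hence

$$\frac1v\sum_ce^{2\|w_c\|^2}\le\frac{e^{4\zeta}}{1-16\zeta}\le\frac52 .$$

A Chernoff bound gives

$$\Pr\big(\theta_c(X)\ge\theta_j(X)\mid Y=j\big)\le e^{-m_{jc}+\|w_c-w_j\|^2/2}\le P_{jc}\big(e^{2\|w_c\|^2}+e^{2\|w_j\|^2}\big).$$

Summing over pairs yields $\mathcal R(h_1)\le\frac2v\sum_cq_ce^{2\|w_c\|^2}\le5\bar q$. □

### A.7 Proof of Theorem 6(a)

**The configuration.** For small $\kappa>0$, put

$$R=\kappa/s_1,\qquad \eta=\sqrt\kappa,\qquad r_\pm=R\pm\eta .$$

Let $\mu_j=r_+u_j$ for even $j$ (the outer ring) and $\mu_j=r_-u_j$ for odd $j$ (the inner ring). For large $v$ we have $\eta\le R/2$, so $\delta\ge r_-\sqrt{2s_1}\ge\kappa v/(2\pi)$. Equation (2) gives the stated Bayes risk with $c_\varepsilon=\kappa/(2\pi)$.

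We prove that $\liminf\mathcal R(h_\alpha)\ge1/2$ along every sequence of triples $(\kappa,v,\alpha)$ with $\kappa\to0$, even $v\ge\kappa^{-2}$, and $\alpha>0$. This suffices: if no fixed $\kappa$ worked for some $\varepsilon$, a diagonal choice would give such a sequence with risk below $1/2-\varepsilon$. We may pass to subsequences. Along the sequence, $R\to\infty$ and $\eta/R=o(\kappa)$. Below, $c$ and $C$ denote positive constants that do not vary along the sequence.

**Stationary equations.** By uniqueness and dihedral symmetry, $w_j=a_\pm u_j$ and $b_j=b_\pm$ on the two rings. Put $D=a_+-a_-$. For a parity $p\in\{\mathrm e,\mathrm o\}$, define

$$Z_p(y)=\sum_{j\text{ of parity }p}e^{-ys_j},\qquad M_p=-Z_p'/Z_p,\qquad V_p=-M_p'\ge0 .$$

Thus $M_p$ and $V_p$ are the mean and variance of $s_j$ under these weights. The function $M_p$ is decreasing and $M_p(0)=1$.

Let $q$ be the mass that an outer row of $P$ gives to the inner ring. By symmetry and double stochasticity, every row and every column gives mass $q$ to the other ring. Within a column with slope $au_k$, the entries from a ring of radius $r$ are proportional to $e^{-ars_{j-k}}$. Projecting (3) onto $u_k$ gives

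$$\alpha a_\pm=\pm2q\eta+(1-q)\,r_\pm M_{\mathrm e}(a_\pm r_\pm)+q\,r_\mp M_{\mathrm o}(a_\pm r_\mp).\tag{13}$$

If $a_\pm\le0$, the right side is at least $r_--2\eta>0$, which is impossible. Hence $a_+,a_->0$.

In each row, the odds of the other ring are $q/(1-q)$. Multiplying these odds for an outer row and an inner row cancels the intercepts:

$$\Big(\frac q{1-q}\Big)^2=e^{-2\eta D}\,\frac{Z_{\mathrm o}(a_+r_-)\,Z_{\mathrm o}(a_-r_+)}{Z_{\mathrm e}(a_+r_+)\,Z_{\mathrm e}(a_-r_-)}.\tag{14}$$

**Two estimates.** Since $s_j\asymp(j/v)^2$, comparison with Gaussian sums gives

$$\sum_{j\text{ of parity }p}s_j^ke^{-ys_j}\asymp v(1+y)^{-k-1/2}\qquad(k=0,1,2;\ \ 0<y\le2/s_1).$$

In this range, therefore,

$$Z_p(y)\asymp\frac v{\sqrt{1+y}},\qquad M_p(y)\asymp\frac1{1+y},\qquad V_p(y)\le\frac C{(1+y)^2}.\tag{15}$$

For $y\ge1/(2s_1)$, factor $e^{-ys_1}$ out of the odd terms and $e^{-3ys_1}$ out of the nonzero even terms. The remaining sums are bounded by their values at $y=1/(2s_1)$. This gives

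$$1\le Z_{\mathrm e}(y)\le C,\quad Z_{\mathrm o}(y)\ge e^{-ys_1},\quad M_{\mathrm o}(y)\le Cs_1,\quad M_{\mathrm e}(y)\le Cs_1e^{-3ys_1}.\tag{16}$$

**The two slopes differ.** Put $a=\max(a_+,a_-)$, $z=aR$, and $\tau=a\kappa=zs_1$. We claim:

$$\text{if }D=O(\tau),\text{ then eventually }\alpha D\ge c\,\eta.\tag{17}$$

The hypothesis gives $a_\pm=a(1+O(\kappa))$. All four arguments in (14) are then $z(1+O(\kappa))$, and $\eta D=o(\tau)$.

Suppose $\tau\ge1$ along a subsequence. Equations (14) and (16) give $q\ge ce^{-2\tau}$. Equation (13) then gives

$$\alpha a_-\le-2q\eta+C\kappa e^{-2\tau}+Cq\kappa\le q\,(C'\kappa-2\sqrt\kappa)<0,$$

a contradiction. Hence eventually $\tau<1$, and (15) applies. By (14), $q\ge c$.

Subtract the two equations in (13), and apply the mean value theorem to $(a,r)\mapsto rM_p(ar)$. Its partial derivatives are $-r^2V_p(ar)$ and $U_p(ar)$, where $U_p(y)=M_p(y)-yV_p(y)$. We obtain

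$$(\alpha+\Theta)D=2\eta\big[2q+(1-q)U_{\mathrm e}(y')-qU_{\mathrm o}(y'')\big],\tag{18}$$

where $y',y''=z(1+o(1))$ and $0\le\Theta\le CR^2/(1+z)^2$.

The bracket in (18) is eventually bounded below by a positive constant. It suffices to check two kinds of subsequence.

- If $z\to\infty$, then $U_p\to0$ by (15), while $q\ge c$.
- If $z$ has a finite limit, the even and odd sums, divided by $v/2$, are Riemann sums for the same integrals. Then $U_{\mathrm e}(y')$ and $U_{\mathrm o}(y'')$ have the same finite limit, and $q\to1/2$ by (14). The bracket tends to one.

Finally, the equation for $a_+$ in (13) and the estimate (15) give $\alpha a\ge cR/(1+z)$. Thus $\alpha\ge cR^2/(z(1+z))\ge c'\Theta$. Together with (18), this proves (17).

**The predicted ring depends almost only on the radius.** Let $\|x\|=r\le2R$. Each ring has a vertex within angle $2\pi/v$ of $x$. Its largest logit therefore lies between $a_\pm r+b_\pm-2\tau$ and $a_\pm r+b_\pm$. Put

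$$\Gamma(r)=Dr+b_+-b_-,\qquad I=\{r\in[0,2R]:|\Gamma(r)|\le2\tau\}.$$

For $r\in[0,2R]\setminus I$, the sign of $\Gamma(r)$ determines the predicted ring. Since $\Pr(\|X\|>2R)\to0$, it remains to show that $\Pr(\|X\|\in I)\to0$. After passing to a subsequence, one of two cases holds.

*Case 1: $|D|/\tau\to\infty$.* The interval $I$ has length at most $4\tau/|D|\to0$. The norm of a planar unit-covariance Gaussian has a density bounded uniformly in its mean, so the claim follows.

*Case 2: $D=O(\tau)$.* Put $g=\alpha a$. By (17), $D>0$ and

$$gD/\tau=\alpha D/\kappa\ge c/\sqrt\kappa\to\infty.$$

Hence $g\to\infty$ and $\tau/D=o(g)$. By Lemma 1, an outer class $j$ wins at $r_0u_j$, where $r_0=r_+-\alpha a_+=R-(1+o(1))g$. Equation (13) and $M_p\le1$ show that $r_0\ge0$. Therefore $\Gamma(r_0)\ge-2\tau$, and every point of $I$ is at most

$$r_0+4\tau/D=R-(1+o(1))g.$$

The variable $\|X\|-R$ is bounded in probability and $g\to\infty$, so the claim follows.

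**Conclusion.** With probability $1-o(1)$, the predicted ring equals a function of $\|X\|$. The laws of $\|X\|$ on the two equiprobable rings are within total variation distance $\eta$, by comparing two unit-covariance Gaussians whose means are $2\eta$ apart. Any function of $\|X\|$ thus identifies the ring with probability at most $(1+\eta)/2$. A correct label requires the correct ring, so $\mathcal R(h_\alpha)\ge1/2-o(1)$. □

### A.8 Proof of Proposition 7

Center one class at zero, and write $X=(U,V)$ with independent $U\sim\mathcal N(0,I_d)$ and $V\sim\mathcal N(0,2I_M)$. Optimal centers $y_i=(y_i^U,y_i^V)$, $i\le k\le M$, maximize

$$\mathbb E\max_i\big(2\langle y_i,X\rangle-\|y_i\|^2\big).$$

Map their span isometrically into the appended coordinates. This preserves their norms. In distribution, it adds to $(\langle y_i,X\rangle)_i$ the centered Gaussian vector $(\langle y_i^U,U'\rangle)_i$, where $U'$ is an independent copy of $U$. By Jensen's inequality and the unbounded support of Gaussians, the expected maximum strictly increases unless all $y_i^U$ coincide. Optimal cells therefore depend only on $V$, and merges preserve this property.

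Every centroid of class $c$ now has $U$-part $\mu_c$, and the $V$-parts average to zero within the class. The discarded covariance is block diagonal, with $U$-block $I$ and a positive-definite $V$-block.

Setting the $V$-slopes to zero cannot increase the centroid loss, again by Jensen's inequality. It strictly decreases the correction unless the centered $V$-slopes already vanish. The objective thus reduces to (1), and its minimizer defines $h_\alpha$. □
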